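# Norm and Distance Estimation Over Streams of Boxes in Subexponential Time Using Max–Stable Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stream of signals on the grid $\{0,\dots,N-1\}^d$, each constant on an axis–parallel box and zero outside it. We wish to estimate the $F_\alpha$–norm of their pointwise maximum. For unit heights, this amounts to estimating the volume of a union of boxes (Klee's measure). Known small–space sketches for this problem that can be merged, or that allow deletions, take time exponential in $d$ per box.

We give a mergeable $(1\pm\epsilon)$–approximate sketch whose size and expected time per box are $2^{\tilde O(d^{3/7})}$, where $\tilde O$ hides powers of $\log(d\log N/\epsilon)$. Polynomial size is possible with time $2^{\tilde O(d^{3/4})}$. For cubes of arbitrary sizes, both size and time are polynomial. The sketch estimates distances between dominant signals up to an additive error, and for unit heights a variant supports deletions. The main step is a randomized reduction, applied to each box separately, from a stream of boxes to two ordinary max–dominance problems. The stream is assumed to be independent of the random choices of the sketch.

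## 1 Introduction

Suppose that an operator collects traffic rules from many routers. A rule gives a range for each of $d$ packet attributes, and a rate that it permits for every matching flow. Rules overlap, and one rule may reach the operator along several routes. The worst case load is the sum, over all flows, of the largest rate permitted to that flow. This is the max–dominance norm of Cormode and Muthukrishnan [4], except that a single rule may cover $N^d$ flows. We would like each router to summarize its own rules, and the operator to combine the summaries.

Formally, the stream consists of signals $f_s=v_s1_{B_s}$, where $v_s\ge0$ and $B_s\subseteq\{0,\dots,N-1\}^d$ is a product of $d$ intervals. The dominant signal is $f=\max_s f_s$. For a given $\alpha>0$ we want to estimate

$$\Phi(f):=\|f\|_{\ell_\alpha}^\alpha=\sum_x\max_s f_s(x)^\alpha .$$

We call a sketch *max–linear* if it is a vector of registers and the sketch of a stream is the coordinatewise maximum of the sketches of its signals. Such a sketch ignores order and duplicates. Copies built with the same randomness can be merged without loss.

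The max–stable sketch of Stoev, Hadjieleftheriou, Kollios and Taqqu [13] is max–linear, but it inserts a signal one point at a time. The range–efficient sketch of Pavan and Tirthapura [11] inserts an interval at once. Its successors in $d$ dimensions take time exponential in $d$ [14, 12]. Meel, Vinodchandran and Chakraborty [9] obtained polynomial time by a sampling method, which gives up merging and deletions. The question is whether the exponential cost is needed to keep these properties.

We show that it is not. Throughout, logarithms are to base 2, $N\ge2$, $\epsilon,\delta\in(0,1/2]$, and

$$L:=\log(2d\log N/\epsilon).$$

Thus $L=O(\log d)$ when $\log N$ and $1/\epsilon$ are polynomial in $d$. Our main result, Theorem 6, gives max–linear sketches that estimate $\Phi(f)$ within $1\pm\epsilon$ with probability $1-\delta$. Their costs are as follows, each multiplied by $\log(1/\delta)$.

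| Signals | Registers | Expected time per signal |
|---|---|---|
| Arbitrary boxes | $2^{O(d^{3/7}L)}$ | $2^{O(d^{3/7}L^2)}$ |
| Arbitrary boxes | $\mathrm{poly}(d,\log N,1/\epsilon)$ | $2^{O(d^{3/4}L^2)}$ |
| Boxes with side ratio $d^{O(1)}$, or products of arbitrary sets when $N=d^{O(1)}$ | $2^{O(d^{1/3}L)}$ | $2^{O(d^{1/3}L^{3/2})}$ |
| Cubes of arbitrary sizes | $\mathrm{poly}(d,\log N,1/\epsilon)$ | $\mathrm{poly}(d,\log N,1/\epsilon)$ |

The bounds do not depend on the length of the stream. As in [13], they treat registers as real numbers and assume shared independent Fréchet variables. For unit heights both idealizations can be removed (Section 5.2). To our knowledge, these are the first subexponential bounds for mergeable sketches of boxes. We do not obtain polynomial time for arbitrary boxes.

The difficulty is that all boxes must use the *same* random sample of the grid, and each must find its own sampled points quickly. We use three ideas.

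1. We sample by thinning a prefix tree one level at a time. If the thinning rate matches the growth of a box, the sample is both easy to search and accurate.
2. A suitable random order of the digits makes almost every box grow at a nearly constant rate. One tree then serves almost all boxes of a given volume.
3. We take products of such samples over several blocks of coordinates. A box can search the product sample meant for any larger box in small expected time, however different their shapes. This lets us cancel double counting between shapes.

## 2 Related Work

Dominance norms were introduced in [4]. The max–stable sketch [13] estimates the $F_\alpha$–norm of a dominant signal for every $\alpha>0$, and also the distance $\sum_x|f(x)^\alpha-f'(x)^\alpha|$ between two dominant signals. We use it as the last stage of our construction.

Pavan and Tirthapura [11] reduced the max–dominance norm to counting the points in a union of intervals. Tirthapura and Woodruff [14] studied streams of rectangles. The time per rectangle of their method is exponential in $d$; see the discussion in [9]. Pavan, Vinodchandran, Bhattacharyya and Meel [12] used affine hashing over $\mathbb F_2$, for which the sampled points of a subcube are found by Gaussian elimination. This handles a box by splitting it into as many as $(2\log N)^d$ subcubes. We use the same elimination step, but on one digit at a time. Gudmundsson and Pagh [5] gave consistent sampling methods for polygons in the plane.

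The algorithm of [9] estimates the volume of a union of boxes in polynomial space and time per box. It tests its stored sample against every new box. That test is unavailable when two summaries are merged, because their boxes have been discarded. Bhore, Bringmann, Chan and Wang [2] support deletions for general objects in linear space, and for convex bodies of constant dimension in polylogarithmic space.

Several ingredients come from elsewhere. Charging a point to the first set that contains it goes back to Karp, Luby and Madras [8]. Bringmann, Larsen, Nusser, Rotenberg and Wang [3] group boxes into shape classes and remove overlaps in class order, in an offline algorithm for fixed dimension. Our prefix tree sample resembles random tree codes with sequential decoding [15] and nested scrambling [10].

## 3 The Sketch for Balanced Signals

### 3.1 Initial Construction

We first work in an abstract domain $\Omega=\Omega_1\times\dots\times\Omega_m$, whose points have at most $n$ bits, with $m\le n$. We call the $\Omega_i$ *blocks*. A point of $\Omega_i$ is a sequence of $k_i\le n$ *digits*, each a bit string of fixed, possibly zero, length. Each block has a *clock*

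$$0\le\theta_{i,1}\le\dots\le\theta_{i,k_i}=1 .$$

Let $R\ge0$. A nonempty set $C\subseteq\Omega_i$ is *$R$–balanced* if the following hold for each $1\le t<k_i$.

- **(B1)** The points of $C$ have at most $2^R|C|^{\theta_{i,t}}$ distinct prefixes of $t$ digits.
- **(B2)** For every $y\in C$, at least $2^{-R}|C|^{\theta_{i,t}}$ points of $C$ agree with $y$ in all digits after the first $t$.

A product $B=B_1\times\dots\times B_m$ is $R$–balanced if all its factors are. Its *class* is the vector

$$a(B):=(\lfloor\log|B_1|\rfloor,\dots,\lfloor\log|B_m|\rfloor)\in\{0,\dots,n\}^m .$$

There are $Q:=(n+1)^m$ possible classes. Fix a linear order $\preceq$ on them such that $a'\preceq a$ implies $\sum_i a_i'\le\sum_i a_i$.

Fix $\eta\in(0,1/2]$ and put $g:=\lceil\log(2nm/\eta^2)\rceil$. For a class $a$, define $c_{i,0}:=0$ and

$$c_{i,t}:=\max\{0,\lfloor\theta_{i,t}a_i-R\rfloor-g\}\quad(1\le t<k_i),\qquad c_{i,k_i}:=\max\{0,a_i-g\}. \tag{1}$$

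These numbers are non–decreasing in $t$.

For every $a$, $i$ and $t\ge1$, choose independently a uniformly random affine map $h^a_{i,t}$ over $\mathbb F_2$, from prefixes of $t$ digits to strings of $c_{i,t}-c_{i,t-1}$ bits. The values of such a map are uniform and pairwise independent. A prefix *survives* if it and all its nonempty prefixes hash to zero. Let $P_i^a$ be the set of surviving points of $\Omega_i$, and put

$$P^a:=P^a_1\times\dots\times P^a_m,\qquad\gamma(a):=\sum_i c_{i,k_i}.$$

Every point belongs to $P^a$ with probability $2^{-\gamma(a)}$.

Points with a common prefix are positively correlated. The next theorem shows that this does little harm inside any union of balanced sets of class $a$, however much they overlap.

**Theorem 1.** *Let $U$ be a union of $R$–balanced sets of class $a$, and let $Y\subseteq U$ be fixed. Then $\widehat Y:=2^{\gamma(a)}|Y\cap P^a|$ satisfies*

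$$\mathbb E\,\widehat Y=|Y|,\qquad\operatorname{Var}\widehat Y\le\eta^2|Y||U|.$$

*Proof.* The mean is immediate. For $x,y\in\Omega$, let $t_i$ be the length of their longest common prefix in block $i$. Up to level $t_i$ the two points face the same tests. Beyond it, their tests are independent. Hence

$$\operatorname{Var}\widehat Y=\sum_{x,y\in Y}\Big(2^{\sum_i c_{i,t_i}}-1\Big). \tag{2}$$

Replace $t_i$ by $0$ whenever $c_{i,t_i}=0$. This leaves (2) unchanged, and pairs with $\mathbf t=(t_1,\dots,t_m)=0$ contribute nothing.

Fix $x$ and a vector $\mathbf t\ne0$ that can arise in this way, and let $I=\{i:t_i>0\}$. We count the points $y\in U$ that share with $x$ the first $t_i$ digits of every block $i$.

Choose a balanced set $B\subseteq U$ of class $a$ that contains $y$. Let $T_y$ consist of the points of $B$ that agree with $y$ outside these prefixes. For $i\in I$ with $t_i<k_i$, (B2) and (1) show that block $i$ offers at least

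$$2^{\theta_{i,t_i}a_i-R}\ge2^{c_{i,t_i}+g}$$

choices. If $t_i=k_i$, it offers $|B_i|\ge2^{a_i}=2^{c_{i,t_i}+g}$ choices. Therefore

$$|T_y|\ge2^{\sum_i c_{i,t_i}+g|I|}.$$

Different points $y$ have the same prefixes, so they differ outside them. The sets $T_y$ are thus disjoint subsets of $U$. Consequently there are at most $|U|2^{-\sum_i c_{i,t_i}-g|I|}$ such points, and together they contribute at most $|U|2^{-g|I|}$ to (2).

Summing over $\mathbf t\ne0$ and $x\in Y$ gives

$$\operatorname{Var}\widehat Y\le|Y||U|\big((1+n2^{-g})^m-1\big)\le|Y||U|\big(e^{\eta^2/2}-1\big)\le\eta^2|Y||U|.\qquad\square$$

### 3.2 Fast Insertions

We say that $B$ has *listing cost* $r$ if two conditions hold. First, the sizes $|B_i|$ are known. Second, given a prefix of a point of $B_i$, we can list the possible values of the next digit as at most $r$ disjoint intervals of integers, in time $r\cdot\mathrm{poly}(n)$.

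The next theorem allows the class of $B$ to differ from $a$. In particular, some blocks of $B$ may be exponentially larger than those for which $P^a$ was designed.

**Theorem 2.** *Let $B$ be $R$–balanced with listing cost $r$, and let $a\succeq a(B)$. Then $\mathbb E|B\cap P^a|\le\Gamma:=2^{m(g+1)}$. The set $B\cap P^a$ can be listed in expected time $2^{2R+g}\,\Gamma\,r\cdot\mathrm{poly}(n)$.*

*Proof.* Let $\mu_i:=|B_i|2^{-c_{i,k_i}}$ be the expected size of $B_i\cap P^a_i$. Since $a\succeq a(B)$,

$$|B|\le2^{\sum_i a_i+m},\qquad\gamma(a)\ge\sum_i a_i-mg .$$

Hence $\mathbb E|B\cap P^a|=\prod_i\mu_i\le\Gamma$.

We search one block depth first, visiting only surviving prefixes of $B_i$. At each prefix, we list the possible next digits and split them into $O(rn)$ dyadic intervals. Each dyadic interval is an affine subspace. Gaussian elimination therefore lists the surviving children in time $r\cdot\mathrm{poly}(n)$, plus $\mathrm{poly}(n)$ per child.

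By (B1) and (1), the expected number of surviving prefixes of length $t<k_i$ is at most

$$2^R|B_i|^{\theta_{i,t}}2^{-c_{i,t}}\le2^{2R+g+1}\big(|B_i|2^{-a_i}\big)^{\theta_{i,t}}\le2^{2R+g+1}\max\{1,\mu_i\}.$$

For $t=k_i$ it equals $\mu_i$. So one search of block $i$ takes expected time at most $T\max\{1,\mu_i\}$, where $T=2^{2R+g}r\cdot\mathrm{poly}(n)$.

Now renumber the blocks so that $\mu_1\le\dots\le\mu_m$, and nest the searches in this order. Block $i$ is searched once for every tuple of surviving points of the earlier blocks. The number of these tuples has mean $\mu_1\cdots\mu_{i-1}$ and is independent of the hash functions of block $i$. The expected total time is therefore at most

$$T\sum_{i=1}^m\mu_1\cdots\mu_{i-1}\max\{1,\mu_i\}.$$

If $\mu_i\le1$, the $i$-th term is at most $1$. If $\mu_i>1$, all later $\mu$'s also exceed $1$, so the term is at most $\mu_1\cdots\mu_m\le\Gamma$. The total is at most $mT\Gamma$. $\square$

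### 3.3 Estimating Norms

We recall the guarantee of the max–stable sketch [13, Theorem 1]. For a non–negative signal $F$, it keeps the registers

$$E_j(F)=\max_z F(z)Z_j(z),\qquad 1\le j\le K,$$

where the $Z_j(z)$ are independent and $\mathbb P\{Z_j(z)\le u\}=e^{-1/u}$. If $K\ge C\zeta^{-2}$ for a suitable constant $C$, then

$$\mathcal L(F):=(\ln2)\operatorname{med}_jE_j(F)$$

is within a factor $1\pm\zeta$ of $\|F\|_{\ell_1}$ with probability at least $0.99$.

We keep two such sketches, with $\zeta=\eta/Q$. They summarize two auxiliary dominant signals $F^+$ and $F^-$, whose items are the pairs $(a,x)$.

---

**Algorithm 1: Insertion of a Balanced Signal**

**Input:** An $R$–balanced set $B$ and a height $v$.

1. **for** every class $a\succeq a(B)$ **do**
2. &emsp; **for** every $x\in B\cap P^a$, listed as in Theorem 2, **do**
3. &emsp;&emsp; insert item $(a,x)$ with value $2^{\gamma(a)}v^\alpha$ into the sketch of $F^+$
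4. &emsp;&emsp; **if** $a\ne a(B)$, insert the same item and value into the sketch of $F^-$

---

The items produced by a signal depend only on that signal and the shared randomness. The whole sketch is therefore max–linear. Our estimator is

$$\widehat\Phi:=\mathcal L(F^+)-\mathcal L(F^-).$$

**Theorem 3.** *Let $f$ be the dominant signal of a stream of signals $v_s1_{B_s}$, where each $B_s$ is $R$–balanced with listing cost $r$. Then*

$$\mathbb P\big\{|\widehat\Phi-\Phi(f)|\le45\eta\,\Phi(f)\big\}\ge0.89 .$$

*The sketch has $O(Q^2/\eta^2)$ registers, and an insertion takes expected time $2^{2R}r\,(n/\eta)^{O(m)}$.*

*Proof.* Put $\Delta:=\|F^+\|_{\ell_1}-\|F^-\|_{\ell_1}$.

First suppose that all heights are $1$. Let $U$ be the union of all the sets, and $U_a$ the union of those of class $a$. Define

$$Y_a:=U_a\setminus\bigcup_{a'\prec a}U_{a'} .$$

The sets $Y_a$ partition $U$. An item $(a,x)$ occurs in $F^+$ but not in $F^-$ exactly when $x\in Y_a\cap P^a$. All other items have equal values in the two signals. Hence $\Delta=\sum_a\widehat Y_a$. The samples $P^a$ are independent, so Theorem 1 gives

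$$\mathbb E\,\Delta=|U|,\qquad\operatorname{Var}\Delta\le\eta^2\sum_a|Y_a||U_a|\le\eta^2|U|^2. \tag{3}$$

Now allow general heights. For $u\ge0$, keep only the sets with $v_s^\alpha>u$ and give them height $1$. Let $U^{(u)}$ and $\Delta^{(u)}$ be the resulting union and difference, computed with the same hash functions. Then

$$\Delta=\int_0^\infty\Delta^{(u)}du,\qquad\Phi(f)=\int_0^\infty|U^{(u)}|\,du .$$

By (3) and Minkowski's inequality,

$$\big(\mathbb E(\Delta-\Phi(f))^2\big)^{1/2}\le\eta\,\Phi(f).$$

Thus $|\Delta-\Phi(f)|\le5\eta\Phi(f)$, except with probability $0.04$.

Each class contributes at most $\Phi(f)$ to $\mathbb E\|F^+\|_{\ell_1}$. By Markov's inequality,

$$\|F^-\|_{\ell_1}\le\|F^+\|_{\ell_1}\le20Q\,\Phi(f),$$

except with probability $0.05$. Given $F^+$ and $F^-$, both max–stable estimates are accurate except with probability $0.02$. On these events,

$$|\widehat\Phi-\Delta|\le2\cdot\frac\eta Q\cdot20Q\,\Phi(f)=40\eta\,\Phi(f).$$

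This proves the error bound.

An insertion runs at most $Q$ searches and produces at most $Q\Gamma$ items in expectation. Each item updates $O(Q^2/\eta^2)$ registers. Since $Q$, $\Gamma$ and $2^g$ are all $(n/\eta)^{O(m)}$, the time bound follows from Theorem 2. $\square$

## 4 Balancing the Signals

We now return to the grid. Fix $1\le m\le d$, and divide the coordinates into $m$ nonempty blocks of at most $b:=\lceil d/m\rceil$ coordinates each. Put $\eta:=\epsilon/70$. By enlarging the grid, we may assume that $N=2^\nu$. We take $n:=d(\nu+1)$, so that $\log(n/\eta)=O(L)$.

We will choose the digits and their order at random, once for the entire stream. Each fixed box will be balanced with probability at least $1-\eta$. Boxes that fail an explicit test are discarded.

### 4.1 Bounded Aspect Ratio

A nonempty product $A_1\times\dots\times A_d$ has *aspect ratio* $\max_i|A_i|/\min_i|A_i|$. In this subsection the sides need not be intervals.

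**Theorem 4.** *Take the coordinates as digits, order each block uniformly at random, and set $\theta_{i,t}=t/k_i$. A fixed product of aspect ratio at most $\kappa$ is $R$–balanced with probability at least $1-\eta$, where*

$$R=\log\kappa\cdot\sqrt{\tfrac b2\ln(2d/\eta)} .$$

*If its sides are given as unions of at most $r$ intervals, it has listing cost $r$.*

*Proof.* Let $W_t$ be the sum of the logarithms of the first $t$ side sizes in block $i$. Both counts in (B1) and (B2) equal $2^{W_t}$. So balance means that $|W_t-(t/k_i)\log|B_i||\le R$ for all $i$ and $t$, which is easy to test. If $\kappa=1$, this always holds.

Otherwise, $W_t$ is a sum of $t\le b$ samples without replacement from numbers in an interval of length $\log\kappa$. Hoeffding's inequality [6] bounds the probability of a larger deviation by

$$2\exp\big(-2R^2/(b\log^2\kappa)\big)=\eta/d .$$

There are at most $d$ pairs $(i,t)$. The claim on listing cost is immediate. $\square$

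### 4.2 Arbitrary Boxes

For arbitrary boxes, Theorem 4 gives a value of $R$ proportional to $\log N$. To avoid this, we cut each coordinate into digits of $\ell$ bits and spread these digits evenly over the clock. Short digits reduce fluctuations. Long digits make it more likely that an interval remains a product over its digits. The choice $\ell:=\lceil b^{1/4}\rceil$ balances the two effects.

Let $G$ be the least power of two with $G\ge n$. Independently for each coordinate, make the following choices.

- **Shift.** Translate the coordinate by a uniform integer in $[0,N)$. It now has $\nu+1$ bits, at positions $0,\dots,\nu$.
- **Cuts.** Choose $o$ uniformly in $\{1,\dots,\ell\}$. Divide the bit positions into digits $[0,o),[o,o+\ell),\dots$, numbered $z=0,\dots,\nu$. Positions beyond $\nu$ are omitted, so the last digits may be empty.
- **Times.** Choose $\xi$ uniformly in $\{0,\dots,G-1\}$. Give digit $z$ the time
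$$\tau_z:=1+\big((\xi+\operatorname{rev}(z))\bmod G\big),$$
where $\operatorname{rev}$ reverses a $(\log G)$–bit number. This is a shifted van der Corput sequence.

In each block, sort all digits by time, breaking ties by a fixed rule. The clock value of a digit is its time divided by $G$, except that the last digit has clock value $1$.

We also round every box outward. Put $\rho:=\eta/(4d)$ and $\Lambda:=2/\rho+2$. For a shifted side of length $\lambda$, let

$$j:=\max\{0,\lfloor\log(\rho\lambda)\rfloor\}.$$

Replace the side by the smallest interval containing it that is a union of aligned cells of length $2^j$. This adds at most $\rho\lambda$ points at each end. Since $\lambda<(2/\rho)2^j$, the rounded side has the form

$$A=2^jJ+\{0,\dots,2^j-1\},\qquad|J|\le\Lambda, \tag{4}$$

where $J$ is an interval of integers.

**Theorem 5.** *Rounding all boxes increases $\Phi$ by a factor of at most $1+\eta$. For some $R=O(b^{3/4}L^2)$, each fixed box passes an explicit test with probability at least $1-\eta$. If it passes, its rounding is $R$–balanced and has listing cost $O(\Lambda)$. The test takes time $2^{O(L)}$.*

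*Proof.* We bound the rounding error first, and then the two sources of imbalance.

*Rounding.* Consider a union of intervals on a line. Each interval lies in a maximal run $I$ of the union, and its enlargement lies within distance $\rho|I|$ of $I$. The union therefore grows by a factor of at most $1+2\rho$.

Round one axis at a time, and apply this bound on every line parallel to that axis. A union of boxes grows by at most $(1+2\rho)^d\le1+\eta$. Integrating over the level sets of $f^\alpha$ proves the first claim.

*Weights of digits.* Fix a rounded side $A$ as in (4), and let $z_0$ be the digit containing bit $j$. Define $w_z$ to be the number of bits of digit $z$ below position $j$, adding $\log|J|$ when $z=z_0$. Then

$$\sum_z w_z=\log|A| .$$

For a set $T$ of digits, write $w(T)=\sum_{z\in T}w_z$. Let $e$ be the number of bits of $T$ below position $j$. By (4), the projection of $A$ on $T$ has at most $|J|2^e$ points. Also, for each $y\in A$, at least $2^e$ points of $A$ agree with $y$ outside $T$. Since $e\le w(T)\le e+\log|J|$, these two counts are, respectively,

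$$\text{at most }\Lambda2^{w(T)}\qquad\text{and}\qquad\text{at least }2^{w(T)}/\Lambda. \tag{5}$$

Let $p$ be the smallest number of the form $o+k\ell$, $k\ge0$, that exceeds $j$. Call the side *regular* if it lies in one aligned cell of length $2^p$. In that case its digits below $z_0$ are free, its digits above $z_0$ are fixed, and digit $z_0$ ranges over $2^{w_{z_0}}$ values. So for a regular side, both counts in (5) equal $2^{w(T)}$.

*Few sides are irregular.* The number $j$ depends only on the original length $\lambda$, and $p-j$ is uniform on $\{1,\dots,\ell\}$. Rounding creates no new crossing of a cell boundary at scale $2^p$.

If $p>\nu$, the side is regular. Otherwise the shift is uniform modulo $2^p$, and the side is irregular with probability at most $\lambda2^{-p}\le\Lambda2^{j-p}$. Thus

$$\mathbb P\{\text{irregular}\}\le\frac1\ell\sum_{k\ge1}\min\{1,\Lambda2^{-k}\}\le\frac{\log\Lambda+2}{\ell}=O(L/\ell).$$

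These events are independent across coordinates. By the Chernoff bound and a union bound, with probability at least $1-\eta/2$,

$$\text{every block has }O(bL/\ell+L)\text{ irregular sides.} \tag{6}$$

*Weights are evenly spread in time.* Condition on the shifts and cuts. For a side $A$ and $u\in\{0,\dots,G\}$, put

$$X_A(u):=\sum_z w_z\Big(1\{\tau_z\le u\}-\frac uG\Big).$$

Each $\tau_z$ is uniform on $\{1,\dots,G\}$, so $X_A(u)$ has mean zero. We can write

$$w_z=\ell\,1\{z<z_0\}+w'_z,\qquad\sum_z|w_z'|\le2\ell+\log\Lambda,$$

because only digits $0$ and $z_0$ can contribute to $w'$.

The set $\{0,\dots,z_0-1\}$ splits into at most $\log G$ aligned dyadic intervals. The times of such an interval, if it has length $2^k$, form a residue class modulo $G/2^k$. The number of these times that are at most $u$ differs from $2^ku/G$ by at most $1$. Hence

$$|X_A(u)|\le\ell(\log G+2)+\log\Lambda=O(\ell L).$$

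For fixed $u$, the variables $X_A(u)$ of different coordinates are independent. Apply Hoeffding's inequality, with a union bound over the $m$ blocks and the $G+1$ values of $u$. With probability at least $1-\eta/2$,

$$\Big|\sum_{A\text{ in block }i}X_A(u)\Big|=O\big(\ell L^{3/2}\sqrt b\big)\qquad\text{for all }i,u. \tag{7}$$

*Balance.* The test checks (6) and (7), with the constants supplied by the two tail bounds. Suppose that it passes.

Consider the first $t<k_i$ digits of block $i$, and let $u$ be the time of the last of them. They include all digits of time at most $u-1$ and none of time greater than $u$. Since $\log|B_i|\le n\le G$, (7) shows that their total weight is

$$\theta_{i,t}\log|B_i|\pm O\big(\ell L^{3/2}\sqrt b\big).$$

The counts in (B1) and (B2) are products of the corresponding counts for the sides. By (5) and (6), both conditions hold with

$$R=O\big(\ell L^{3/2}\sqrt b\big)+O(bL/\ell+L)\log\Lambda=O(b^{3/4}L^2).$$

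*Listing.* The possible values of the next digit depend only on the digits already chosen in its own coordinate. Each element of $J$ consistent with those digits contributes one aligned interval of values. We list these at most $\Lambda$ intervals and remove repetitions. $\square$

### 4.3 The Resulting Sketch

**Theorem 6.** *Let $\alpha>0$, $1\le m\le d$ and $b=\lceil d/m\rceil$. In each of the following two settings, there is a max–linear sketch with $2^{O(mL)}\log(1/\delta)$ registers that, for every fixed stream, estimates $\Phi(f)$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$.*

*(a) For arbitrary boxes, the expected time per signal is*
$$2^{O(mL+b^{3/4}L^2)}\log(1/\delta).$$

*(b) For products of aspect ratio at most a given $\kappa$, whose sides are given as unions of at most $r$ intervals, the expected time per signal is*
$$r\,2^{O(mL+\sqrt{bL}\log\kappa)}\log(1/\delta).$$

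*Proof.* Prepare the signals as in Theorem 5 or Theorem 4, respectively. Discard those that fail the test, and insert the others by Algorithm 1. Let $f^*$ be the dominant signal of the inserted signals. Then $\Phi(f^*)\le(1+\eta)\Phi(f)$.

For a lower bound, assign each point of the original grid to one fixed signal that attains the maximum there. This signal is discarded with probability at most $\eta$. The points assigned to discarded signals therefore carry at most $\eta\Phi(f)$ of the sum $\Phi(f)$ in expectation. Shifting preserves volume, and rounding only adds points. By Markov's inequality,

$$\Phi(f^*)\ge(1-20\eta)\Phi(f)$$

with probability at least $0.95$.

Condition on the preparation and apply Theorem 3 to $f^*$. With overall probability at least $0.84$, the error is at most

$$\big(20\eta+45\eta(1+\eta)\big)\Phi(f)\le70\eta\,\Phi(f)=\epsilon\,\Phi(f).$$

The median of $O(\log(1/\delta))$ independent copies has the required success probability. The costs follow from Theorem 3, since $\log(n/\eta)=O(L)$. $\square$

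The four rows of the table in Section 1 are the following cases.

1. Part (a) with $m=\lceil d^{3/7}\rceil$.
2. Part (a) with $m=1$.
3. Part (b) with $m=\lceil d^{1/3}\rceil$ and $\kappa,r\le d^{O(1)}$.
4. Part (b) with $m=\kappa=r=1$.

## 5 Further Estimation Problems

### 5.1 Estimating Distances

Write $\vee$ for the pointwise maximum. The distance estimator of [13] needs only a max–linear norm estimator, so it carries over.

**Theorem 7.** *Let $f$ and $f'$ be the dominant signals of two streams, sketched as in Theorem 6 with the same randomness. With probability at least $1-3\delta$, the two sketches give an estimate of $\sum_x|f(x)^\alpha-f'(x)^\alpha|$ with additive error at most $4\epsilon\,\Phi(f\vee f')$.*

*Proof.* The distance equals $2\Phi(f\vee f')-\Phi(f)-\Phi(f')$. The coordinatewise maximum of the two sketches is a sketch of the combined stream. Apply Theorem 6 to each of the three terms. $\square$

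### 5.2 Deletions

The reduction in Algorithm 1 does not depend on the sketch that receives its items. This allows us to handle deletions.

**Theorem 8.** *Consider a fixed stream of at most $S\ge2$ insertions and deletions of unit–height signals, in either setting of Theorem 6. Assume that a deletion removes a previously inserted copy that is still present. The volume of the final union can be estimated within $1\pm\epsilon$, with probability $1-\delta$, using*

$$2^{O(mL)}(\log S)^{O(1)}\log(1/\delta)$$

*bits, including the random seeds. The expected update time is that of Theorem 6 multiplied by $(\log S)^{O(1)}$.*

*Proof.* Let $D_a^\pm$ be the number of distinct items of class $a$ in $F^\pm$. Then

$$\|F^\pm\|_{\ell_1}=\sum_a2^{\gamma(a)}D_a^\pm .$$

Give each item a conceptual counter. An insertion increments the counters of the items produced by Algorithm 1, and a deletion decrements the same counters. At the end, the nonzero counters are exactly the items of the remaining signals.

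The $L_0$ sketch of Kane, Nelson and Woodruff [7] estimates the number of nonzero counters within $1\pm\zeta$ with probability $2/3$. Here its space and update time are polynomial in $1/\zeta$, $n$ and $\log S$. Use it for each of the $2Q$ numbers $D_a^\pm$, with $\zeta=\eta/Q$, and take medians to reduce each failure probability to $1/(100Q)$.

This estimates both $\|F^+\|_{\ell_1}$ and $\|F^-\|_{\ell_1}$ within $1\pm\eta/Q$, except with probability $0.02$. The proofs of Theorems 3 and 6 now apply unchanged. The affine maps and the preparation require $Q\cdot\mathrm{poly}(n)$ random bits per copy. $\square$

Without deletions, we may instead estimate each $D_a^\pm$ by keeping the smallest values of a pairwise independent hash function [1]. For unit heights, this gives a mergeable, duplicate–insensitive sketch of $2^{O(mL)}\log(1/\delta)$ bits, with no idealized randomness.

### 5.3 Signals Described by Automata

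The method is not limited to geometric signals. A *width–$w$ program* is a layered nondeterministic automaton with at most $w$ states per layer that reads the bits of $x\in\{0,1\}^n$ in their natural order. For example, every Hamming ball is accepted by a program of width $n+1$.

**Theorem 9.** *Let $\beta=\log(2nw/\epsilon)$. Suppose that each signal is $v1_B$, where $B$ is accepted by a given width–$w$ program. There is a max–linear sketch that estimates $\Phi(f)$ within $1\pm\epsilon$ with probability $1-\delta$, whose size and expected time per signal are*

$$2^{O(\sqrt{n\beta}+\beta)}\log(1/\delta).$$

*Proof.* Divide the bits into $m=\lceil\sqrt{n/\beta}\rceil$ consecutive blocks of at most $\lceil n/m\rceil$ bits. Fixing the states at the block boundaries expresses $B$ as a union of at most $w^{m-1}$ products over the blocks. We compute their factors by exhaustive search and insert every nonempty product with height $v$. This leaves the dominant signal unchanged.

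Treat each block as a single digit. Every such product is then $0$–balanced, with listing cost $2^{\lceil n/m\rceil}$. Theorem 3 with $\eta=\epsilon/45$ gives expected time $2^{O(n/m+m\beta)}$ per signal and at most $2^{O(m\beta)}$ registers. Take the median of $O(\log(1/\delta))$ copies. $\square$

## 6 Implementation Issues

The sites share the shifts, cuts, digit orders and hash functions. They need no other coordination, and no bound on the length of the stream. The reduction uses integer arithmetic and linear algebra over $\mathbb F_2$. Its searches are depth first, so the sampled points of a box are never stored together.

The time bounds are expectations over the hash functions. A box whose shape differs greatly from a class usually finds nothing in that class, but occasionally finds many points. The guarantees also require the stream to be chosen independently of the shared randomness.

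Our results are asymptotic, and we report no experiments. For small $d$, splitting boxes into subcubes as in [12] is likely to be faster.

## 7 Conclusion

Mergeable estimation of the norm of a dominant signal over $d$–dimensional boxes does not require time exponential in $d$. The problem reduces, one box at a time, to the difference of two ordinary max–dominance norms. This gives subexponential time for arbitrary boxes and polynomial time for cubes. The same reduction gives additive distance estimates and, for unit heights, deletions in small space. We have no lower bound showing that the exponents $3/7$ and $1/3$ are necessary. Whether arbitrary boxes admit a mergeable sketch with polynomial time per box remains open.
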